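# Polynomial rate of the BP algorithm for product unit neural networks with positive or Boolean inputs and unbounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known convergence theorem for back-propagation (BP) training of product unit neural networks (PUNNs) assumes that the weights stay bounded. We remove this assumption when each input is positive or Boolean and the output activation satisfies a smoothness and tail condition, as the logistic, tanh and linear functions do. With backtracking, or with suitably decaying learning rates, the error decreases from any initial weights and the exponents of the positive inputs grow at most logarithmically. The smallest gradient among the first $K$ iterations decays as a power of $K$. Other inputs are allowed if their own exponents stay bounded. An example shows that logarithmic growth occurs, that a constant learning rate can fail, and that the admissible decay of the learning rate must depend on the data.

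*MSC:* 68T07; 90C26; 03C64

*Keywords:* Product unit; Back-propagation algorithm; Convergence rate; Unbounded weights; O-minimal structure

## 1. Introduction

A product unit multiplies trainable powers of its inputs. Such units were introduced by Durbin and Rumelhart [9], and networks built from them are used, for instance, to extract regression laws from data [20]. Zhang, Wu, Chen and Xiong [23] analyzed their training by the BP algorithm. Assuming that all weights stay bounded and that the learning rate is small in terms of the bound, they proved that the error decreases and the gradient tends to zero. They obtained convergence of the weights when there are finitely many stationary points.

The finiteness assumption can be replaced by analyticity [1,12]. Boundedness is harder to remove. It can be enforced by a penalty term, as in [10] for Pi-Sigma networks, but this changes the error function. Decaying learning rates alone do not suffice for general smooth functions [19]. Conditions that bound the Hessian by the gradient [14] or by the error [21] fail for PUNNs (see Section 5). Wang [22] treats networks with polynomially growing derivatives under a local dissipativity condition. For definable gradient flows, non-oscillation is now known even at infinity [6], but this is a qualitative statement in continuous time.

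The closest result without a boundedness assumption is due to Mu and Klabjan [18]. For networks of depth $D$ with Lipschitz activations having Lipschitz derivatives, they bound the smallest squared gradient in $K$ steps by $O(K^{-1/D})$. This essentially covers PUNNs with only Boolean inputs, whose hidden units are cosines. It does not cover positive inputs, for which the hidden units are exponentials. If $t$ is the sum of the learning rates used so far, the usual estimate bounds the weights by $O(\sqrt t)$ and hence the Hessian by $\exp(O(\sqrt t))$. That argument guarantees a gradient of norm $\epsilon$ only after $\exp(O(1/\epsilon))$ iterations.

We show that the exponents of positive inputs are in fact $O(\ln t)$, despite possible cancellation between large hidden units. For positive or Boolean inputs, and under a mild condition on the output activation, the number of iterations is therefore polynomial in $1/\epsilon$. This holds for every width, all targets and all initial weights. We know of no earlier polynomial bound in this setting.

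The proof has two parts. First, each iterate lies near one of finitely many subspaces, along which the gradient is almost zero. This is related to logarithmic limit sets [3] and to the valuation theory of polynomially bounded structures [7]. Second, a sequence with this property cannot travel far. Here we adapt the convex function that Graf [11] introduced in scattering theory. Related confinement arguments occur for products of projections [15] and toric differential inclusions [5].

Sections 2 and 3 describe the network and the algorithm. Section 4 states the results, Section 5 gives the example, and Section 6 concludes. All proofs are in Appendix A.

## 2. Product unit neural networks

We use the network of [23], with $N$ inputs, $M$ product units and one output. The training set is $\{\mathbf x^j,O^j\}_{j=1}^J\subset(\mathbb R\setminus\{0\})^N\times\mathbb R$, where $x_1^j=-1$ is the bias input. Let $\ell_n^j=\ln|x_n^j|$. Let $\sigma_n^j=1$ if $x_n^j<0$, and $\sigma_n^j=0$ otherwise.

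The $m$th unit has exponents $\mathbf w_m\in\mathbb R^N$ and returns the real part of $\prod_n(x_n^j)^{w_{m,n}}$. With output weights $a=(a_0,\dots,a_M)$, the network returns $g(\phi^j(\mathbf W))$, where $g$ is the output activation, $\mathbf W$ collects all weights, and

$$\phi^j(\mathbf W)=\sum_{m=1}^M a_m\,e^{\mathbf w_m\cdot\ell^j}\cos(\pi\,\mathbf w_m\cdot\sigma^j)-a_0. \tag{1}$$

We call the $n$th input

- *Boolean* if $|x_n^j|=1$ for all $j$;
- *positive* if it is not Boolean and $x_n^j>0$ for all $j$;
- *mixed* otherwise.

Write $\mathbf W=(u,z,a)$, where $u\in\mathbb R^d$ consists of the exponents of the positive inputs and $z$ of the remaining exponents. Then $u$ does not enter the cosines in (1), and $\phi^j$ has period 2 in each exponent of a Boolean input.

The bias input is Boolean, so the error function below has either no stationary points or infinitely many. The finiteness assumption of [23] can thus only be understood on a bounded region.

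## 3. BP algorithm for PUNN training

The error function is

$$E(\mathbf W)=\sum_{j=1}^J g_j(\phi^j(\mathbf W)),\qquad g_j(t)=\tfrac12\big(g(t)-O^j\big)^2 .$$

From an arbitrary $\mathbf W^0$, the BP algorithm computes

$$\mathbf W^{k+1}=\mathbf W^k-\eta_k\nabla E(\mathbf W^k),\qquad k=0,1,2,\dots, \tag{2}$$

with learning rates $\eta_k>0$. Put $t_k=\sum_{i<k}\eta_i$. Fix $\beta\in(0,1)$. The *descent inequality* at step $k$ is

$$E(\mathbf W^{k+1})\le E(\mathbf W^k)-\beta\eta_k\|\nabla E(\mathbf W^k)\|^2, \tag{3}$$

where $\|\cdot\|$ is the Euclidean norm. We consider two rules, each with a parameter $\eta>0$.

**(R1)** Backtracking [4]: $\eta_k$ is the largest of $\eta,\eta/2,\eta/4,\dots$ for which (3) holds.

**(R2)** Prescribed decay: $\eta_k=\eta(k+1)^{-p}$.

## 4. Convergence results

Our assumptions are the following.

**(B1)** The function $g$ is twice differentiable, and $g'$ and $g''$ are bounded. There is $\delta>0$ such that $(1+|t|)^{1+\delta}|g'(t)|$ is bounded on every set on which $g$ is bounded.

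**(B2)** If there are mixed inputs, their exponents satisfy $|w_{m,n}^k|\le C_2$ for all $k$.

Assumption (B1) holds for the logistic, tanh, arctan, softplus and linear activations. Assumption (B2) is empty when every input is positive or Boolean.

A constant is called *structural* if it depends only on the inputs $\mathbf x^j$, on $M$ and $\delta$, and, when there are mixed inputs, on $C_2$. Other constants may also depend on $g$, the targets, $\mathbf W^0$, $\beta$ and the parameters of the learning rule. No constant depends on $k$ or $K$.

**Theorem 1.** *Assume (B1). There is a structural constant $p_0\in(0,1)$ with the following property. Let $\mathbf W^0$ be arbitrary, and run (2) with either*

- *rule (R1) with any $\eta>0$, in which case put $p=p_0$; or*
- *rule (R2) with $p_0\le p<1$ and $\eta\le\eta_*$, for a suitable constant $\eta_*>0$.*

*If (B2) holds, then:*

(i) *Inequality (3) holds at every step. In particular, $E(\mathbf W^{k+1})\le E(\mathbf W^k)$.*

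(ii) *For all $K\ge1$,*

$$\min_{k<K}\|\nabla E(\mathbf W^k)\|^2\le\frac1{t_K}\sum_{k<K}\eta_k\|\nabla E(\mathbf W^k)\|^2\le \frac{C}{K^{1-p}} .$$

(iii) *$\|u^k\|=O(\ln k)$ and $\|\mathbf W^k\|=O(\sqrt k)$.*

(iv) *If $\{\mathbf W^k\}$ is bounded, then $\nabla E(\mathbf W^k)\to0$, and the limit points of $\{\mathbf W^k\}$ form a connected set of stationary points.*

(v) *If $g$ is real analytic, then either $\|\mathbf W^k\|\to\infty$ or $\mathbf W^k$ converges to a stationary point.*

The new content is (i)–(iii). Part (iv) is a standard consequence, and (v) follows from [1]. The theorem rests on the following estimate, which does not depend on how the learning rates are chosen.

**Theorem 2.** *Assume (B1) and (B2), and let $0<\eta_i\le\bar\eta$ for all $i$. There are structural constants $\lambda\ge0$ and $\kappa>0$, and constants $C>0$ and $0<c\le1$ that depend on the learning rates only through $\bar\eta$, such that the following holds. If (3) is valid at all steps $i<k$, then*

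$$\|u^k\|\le C+\lambda\ln(1+t_k), \tag{4}$$

*and (3) is valid at step $k$ for every choice of $\eta_k\le c(1+t_k)^{-\kappa}$.*

This also gives a guarantee for a constant learning rate over a finite horizon.

**Corollary 3.** *Assume (B1) and (B2). There are $c',C'>0$ such that, for every $\epsilon\in(0,1]$, BP with the constant rate $\eta_k=c'\epsilon^{2\kappa}$ reaches a point with $\|\nabla E\|\le\epsilon$ within $C'\epsilon^{-2(1+\kappa)}$ steps. The error does not increase up to that point.*

Theorem 1 contains the theorem of [23]. Under the assumptions made there, inequality (A.17) of [23] is (3) for a suitable $\beta$. Rule (R1) then accepts $\eta$ at every step and produces the same sequence. That sequence is bounded, so (B2) holds, and $g$ can be altered outside a compact interval so that (B1) holds. Parts (i) and (iv) now give the conclusions of [23].

A mixed input $x_n$ can always be replaced by the two inputs $\operatorname{sgn}x_n$ and $|x_n|$. The resulting network represents every function that the original one does, and it needs no assumption (B2). Its training sequence is, however, a different one.

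## 5. An example

Let $L\ge2$ be an integer. Take $N=2$, $M=1$, $g(t)=t$, and the three samples

$$\mathbf x^j=(-1,e^{L+1-j}),\quad j=1,2,3,\qquad (O^1,O^2,O^3)=(1,0,0).$$

There are no mixed inputs. The hyperplane $w_{1,1}=0$ is invariant under (2), because $\partial E/\partial w_{1,1}$ contains the factor $\sin(\pi w_{1,1})$. We work in this hyperplane, with coordinates $(a,w,b)=(a_1,w_{1,2},a_0)$ and three-dimensional Lebesgue measure. Let $\Omega=\{E<1/200\}$, which is a nonempty open set.

**Proposition 4.** *For this training set there is $\eta^\circ>0$ such that the following hold.*

(i) *Every run from $\Omega$ that satisfies (3) at all steps has $w^k\ge\frac12\ln t_k-C$ for $k\ge1$.*

(ii) *Let $0\le p<L/(L+1)$ and $0<\eta\le\eta^\circ$. For almost every initial point in $\Omega$, rule (R2) violates (3) at some step.*

(iii) *Let $\eta_k\equiv\eta\le\eta^\circ$. For almost every initial point in $\Omega$, either the error increases at some step or the gradient does not tend to zero.*

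By (i), the logarithmic order in (4) is sharp. Applying (ii) with $\eta=1/n$ for large integers $n$ shows that $p_0\ge L/(L+1)$ for this training set. Thus no single $p<1$ works for all data.

By (iii), the boundedness assumption cannot simply be deleted from the constant-rate theorem of [23]. That theorem requires a bounded $g$, but this makes no difference. Replacing $g$ by a bounded smooth increasing function equal to $t$ on $[-2,2]$ changes neither $\Omega$ nor $E$ on $\Omega$.

Finally, put $b=0$, minimize $E$ over $a$, and let $w\to\infty$. Then $E\to0$ and $\nabla E\to0$, while $\partial^2E/\partial a^2\ge e^{2Lw}\to\infty$. So the Hessian is not controlled by the error and the gradient.

## 6. Conclusion

For PUNNs with positive or Boolean inputs and an output activation satisfying (B1), BP with backtracking or suitable decay needs no assumption on the size of the weights. The error is monotone, the exponents of the positive inputs grow at most logarithmically, and a small gradient is reached in polynomially many steps.

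Three points remain open. We have not removed (B2) for mixed inputs. For unbounded runs we control the smallest gradient and a weighted mean, but we have not proved that the whole gradient sequence tends to zero. Our proof also gives no explicit value of $p_0$.

## Appendix A

We first recall some facts on definable sets, then prove three lemmas, and finally prove the results of Sections 4 and 5.

"Definable" refers to the real field expanded by all real analytic functions restricted to compact boxes and by all powers $t\mapsto t^r$ ($t>0$, $r\in\mathbb R$). This structure is o-minimal and polynomially bounded [16]. We use the following standard facts [8,17].

**(F1)** A set described by a first-order formula in definable sets and functions is definable.

**(F2)** If $\{X_s\}_{s>s_0}$ is a definable family of nonempty sets, there is a definable map $s\mapsto\gamma(s)\in X_s$.

**(F3)** A definable function $\psi:(s_0,\infty)\to\mathbb R$ is eventually $C^1$. Either it is eventually zero, or there are $c\ne0$ and $r\in\mathbb R$ such that $\psi(s)/s^r\to c$ and $s\psi'(s)/\psi(s)\to r$ as $s\to\infty$. In particular, $s\psi'(s)\to0$ if $\psi$ is bounded.

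Write $\exp u=(e^{u_1},\dots,e^{u_d})$, and let $P_V$ be the orthogonal projection onto a subspace $V$.

A set $S$ of triples $(u,\xi,T)\in\mathbb R^d\times\mathbb R^d\times[2,\infty)$ is *tame* if $\{(\exp u,\xi,T):(u,\xi,T)\in S\}$ is definable. A curve $(u(s),\xi(s),T(s))$, $s>s_0$, is *tame* if $s\mapsto(\exp u(s),\xi(s),T(s))$ is definable. By (F3), a tame curve has a *direction* $v\in\mathbb R^d$, meaning that

$$u(s)=v\ln s+O(1),\qquad su'(s)\to v .$$

A tame set $S$ is *transversal* if $\|\xi\|\le1$ on $S$, and $v\cdot\xi(s)\to0$ along every tame curve in $S$ on which $T$ is bounded. Since real powers are definable, both notions are preserved when the same orthogonal map is applied to $u$ and $\xi$.

**Lemma 5.** *Let $S$ be tame and transversal. There are a finite family $\mathcal V$ of linear subspaces of $\mathbb R^d$ and a constant $A$ such that every $(u,\xi,T)\in S$ admits $V\in\mathcal V$ with*

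$$\operatorname{dist}(u,V)\le A\ln T,\qquad \|P_V\xi\|\le A/T. \tag{A.1}$$

**Proof.** We use induction on $d$. The case $d=0$ is trivial, so let $d\ge1$.

*Step 1: reduction to a cone.* It suffices to find, for each unit vector $\mathbf n$, a number $B_{\mathbf n}\ge1$ such that the conclusion holds for the points of $S$ with

$$u\cdot\mathbf n>B_{\mathbf n}\max\{\|u-(u\cdot\mathbf n)\mathbf n\|,\ \ln T\}. \tag{A.2}$$

Indeed, by compactness of the sphere, finitely many of the open cones $\{u\cdot\mathbf n>B_{\mathbf n}\|u-(u\cdot\mathbf n)\mathbf n\|\}$ cover $\mathbb R^d\setminus\{0\}$. In each cone, $\|u\|\le2\,u\cdot\mathbf n$. A point that satisfies none of the corresponding conditions (A.2) therefore has $\|u\|\le2(\max B_{\mathbf n})\ln T$, and $V=\{0\}$ works for it.

After an orthogonal change of coordinates, $\mathbf n$ is the first basis vector. Write $u=(u_1,\hat u)$ and $\xi=(\xi_1,\hat\xi)$, and attach to each point of $S$ the vector

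$$y=(\exp\hat u,\xi,T)\in\mathcal Y:=(0,\infty)^{d-1}\times\mathbb R^d\times[2,\infty).$$

Let $Y$ be the set of all limits in $\mathcal Y$ of such vectors along sequences in $S$ with $u_1\to+\infty$. It is definable by (F1).

*Step 2: the limit set is transversal.* Let $(\exp\hat u^*(s),\xi^*(s),T^*(s))$ be a definable curve in $Y$ with $T^*$ bounded, and let $\hat v$ be the direction of $\hat u^*$. By (F2) and the definition of $Y$, there is a tame curve in $S$ with

$$e^{u_1(s)}\ge s,\quad |u_i(s)-u_i^*(s)|\le1\ \ (i\ge2),\quad \|\xi(s)-\xi^*(s)\|\le1/s,\quad |T(s)-T^*(s)|\le1 .$$

Its direction is $(v_1,\hat v)$ with $v_1\ge1$. Transversality of $S$ gives

$$v_1\xi_1^*(s)+\hat v\cdot\hat\xi^*(s)\to0 .$$

Taking constant curves, for which $\hat v=0$, we find that $\xi_1=0$ on $Y$. For a general curve it follows that $\hat v\cdot\hat\xi^*(s)\to0$. Hence

$$\hat S=\{(\hat u,\hat\xi,T):(\exp\hat u,(0,\hat\xi),T)\in Y\}$$

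is tame and transversal in dimension $d-1$. Let $\hat{\mathcal V}$ and $\hat A$ be given for $\hat S$ by the induction hypothesis.

*Step 3: approximation by the limit set.* For $R\ge2$, let $S_R$ consist of the points of $S$ such that $T\le R$, $|u_i|\le\ln R$ for $i\ge2$, and no point of $Y$ is at distance less than $R^{-2}$ from $y$. Put

$$\omega(R)=\sup\big(\{1\}\cup\{e^{u_1}:(u,\xi,T)\in S_R\}\big).$$

The vectors $y$ attached to $S_R$ lie in a compact subset of $\mathcal Y$. If $\omega(R)$ were infinite, a sequence of them would converge to a point of $Y$, contrary to the definition of $S_R$. So $\omega$ is finite. It is also definable, and (F3) gives $\alpha\ge1$ and $R_0\ge2$ with $\omega(R)\le R^\alpha$ for $R\ge R_0$.

Set $B_{\mathbf n}=\alpha(1+\log_2R_0)$. Take a point of $S$ satisfying (A.2), and let $R=R_0\max\{T,e^{\|\hat u\|}\}$. Since $T\ge2$,

$$\alpha\ln R\le B_{\mathbf n}\max\{\|\hat u\|,\ln T\}<u_1 .$$

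The point is therefore not in $S_R$, and some $(\exp\hat u^*,\xi^*,T^*)\in Y$ lies within $R^{-2}$ of $y$. As $e^{u_i}\ge1/R$ for $i\ge2$, we obtain

$$|u_i-u_i^*|\le\ln2\ \ (i\ge2),\qquad \|\xi-\xi^*\|\le1/T,\qquad T/2\le T^*\le T^2 .$$

Choose $\hat V\in\hat{\mathcal V}$ for the point $(\hat u^*,\hat\xi^*,T^*)\in\hat S$, and let $V=\mathbb R\times\hat V$. Using $\xi_1^*=0$, we get

$$\operatorname{dist}(u,V)\le(2\hat A+\sqrt d)\ln T,\qquad\|P_V\xi\|\le(2\hat A+1)/T .$$

Only finitely many subspaces $V$ occur, which completes the induction. □

The function $\Gamma$ in the next proof is a version of Graf's function [11].

**Lemma 6.** *For every finite family $\mathcal V$ of linear subspaces of $\mathbb R^d$ there is $B$ with the following property. Let $D>0$ and $u^0,\dots,u^k\in\mathbb R^d$. If $V_i\in\mathcal V$ and $\operatorname{dist}(u^{i+1},V_i)\le D$ for all $i<k$, then*

$$\|u^k\|\le\|u^0\|+BD+\sum_{i<k}\|P_{V_i}(u^{i+1}-u^i)\| .$$

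**Proof.** Enlarge $\mathcal V$ so that it contains $\mathbb R^d$ and is closed under intersection. There is $h\ge1$ such that

$$\operatorname{dist}(u,U\cap V)\le h\big(\operatorname{dist}(u,U)+\operatorname{dist}(u,V)\big)\qquad(U,V\in\mathcal V),$$

because both sides define norms on $\mathbb R^d/(U\cap V)$. Put $c_d=0$ and $c_{n-1}=c_n+h(c_n+1)+1$ for $n=d,\dots,1$. Then $c_{n-1}^2>c_n^2+h^2(c_n+1)^2$. Define

$$\Gamma(u)=\max_{U\in\mathcal V}\big(\|P_Uu\|^2+c_{\dim U}^2D^2\big)^{1/2}.$$

Clearly $\|u\|\le\Gamma(u)\le\|u\|+c_0D$.

We claim that if $U$ attains this maximum at $u$, and $V\in\mathcal V$ satisfies $\operatorname{dist}(u,V)\le D$, then $U\subset V$. Note that $U$ maximizes

$$Q(U)=c_{\dim U}^2D^2-\operatorname{dist}(u,U)^2 .$$

Let $n=\dim U$. From $Q(U)\ge Q(\mathbb R^d)=0$ we get $\operatorname{dist}(u,U)\le c_nD$. If $U\not\subset V$, then $\dim(U\cap V)\le n-1$, and

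$$Q(U\cap V)\ge c_{n-1}^2D^2-h^2(c_n+1)^2D^2>c_n^2D^2\ge Q(U).$$

This contradiction proves the claim.

Now let $U$ attain the maximum at $u^{i+1}$. Then $U\subset V_i$, so the triangle inequality gives

$$\Gamma(u^{i+1})\le\Gamma(u^i)+\|P_U(u^{i+1}-u^i)\|\le\Gamma(u^i)+\|P_{V_i}(u^{i+1}-u^i)\| .$$

Summing over $i$ proves the lemma with $B=c_0$. □

Let $Z$ be the compact box of vectors $z$ whose Boolean exponents lie in $[0,2]$ and whose mixed exponents lie in $[-C_2,C_2]$.

**Lemma 7.** *Let $S$ be the set of triples $(u,\xi,T)$, $T\ge2$, for which there are $z\in Z$, $a\in\mathbb R^{M+1}$ and $r\in\mathbb R^J$ such that, with $\mathbf W=(u,z,a)$,*

$$\|a\|\le T,\qquad |r_j|\,(1+|\phi^j(\mathbf W)|)^{1+\delta}\le T\quad(1\le j\le J),\qquad \xi=\frac{G_u}{1+\|G\|}.$$

*Here $G=\sum_jr_j\nabla\phi^j(\mathbf W)$, and $G_u$ is its $u$-component. Then $S$ is tame and transversal.*

**Proof.** By (1), $\phi^j$ and its partial derivatives are polynomials in $a$, in real powers of the $e^{u_i}$, and in analytic functions of $z\in Z$. So $S$ is tame. Clearly $\|\xi\|\le1$.

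Take a tame curve in $S$ with direction $v$ and with $T$ bounded. Choose corresponding $z(s),a(s),r(s)$ definably, by (F2). These functions are bounded, so (F3) gives $s\mathbf W'(s)\to(v,0,0)$.

Each function $\psi_j(s)=\phi^j(\mathbf W(s))$ is definable. If it is bounded, then $r_js\psi_j'\to0$ by (F3). Otherwise $|\psi_j|\to\infty$ and $s\psi_j'=O(|\psi_j|)$, so $r_js\psi_j'=O(|\psi_j|^{-\delta})\to0$. By the chain rule,

$$G\cdot s\mathbf W'=\sum_jr_js\psi_j'\to0 .$$

Divide by $1+\|G\|$. Since $G/(1+\|G\|)$ is bounded, it follows that $\xi(s)\cdot v\to0$. □

**Proof of Theorem 2.** Apply Lemma 5 to the set $S$ of Lemma 7, and then Lemma 6 to the resulting family $\mathcal V$. The constants $A$ and $B$ are structural. Write $E_0=E(\mathbf W^0)$, $\gamma_i=\|\nabla E(\mathbf W^i)\|$ and $t=t_k$.

Summing (3) and using the Cauchy–Schwarz inequality gives

$$\sum_{i<k}\eta_i\gamma_i^2\le\frac{E_0}\beta,\qquad \sum_{i<k}\|\mathbf W^{i+1}-\mathbf W^i\|=\sum_{i<k}\eta_i\gamma_i\le\sqrt{E_0t/\beta}. \tag{A.3}$$

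Each of these steps has length at most $s_*=\sqrt{\bar\eta E_0/\beta}$.

On $\{E\le E_0\}$ we have $|g(\phi^j)-O^j|\le\sqrt{2E_0}$. By (B1), the numbers $r_j=g_j'(\phi^j)=g'(\phi^j)(g(\phi^j)-O^j)$ satisfy $|r_j|(1+|\phi^j|)^{1+\delta}\le C$ there. For this choice of $r$, the vector $G$ of Lemma 7 equals $\nabla E$. Reducing the Boolean exponents modulo 2 changes neither $\phi^j$ nor $\nabla\phi^j$. Hence, by (A.3) and (B2), there is a constant $C_*\ge2$ such that, with $T=C_*(1+t)$,

$$\Big(u^i,\ \frac{\nabla_uE(\mathbf W^i)}{1+\gamma_i},\ T\Big)\in S\qquad(i<k).$$

By (A.1), there are $V_i\in\mathcal V$ with

$$\operatorname{dist}(u^{i+1},V_i)\le A\ln T+s_*,\qquad\|P_{V_i}(u^{i+1}-u^i)\|\le A\eta_i(1+\gamma_i)/T .$$

Lemma 6 and (A.3) yield

$$\|u^k\|\le\|u^0\|+B(A\ln T+s_*)+\frac{A\big(t+\sqrt{E_0t/\beta}\big)}{T}.$$

The last term is bounded independently of $t$. This proves (4) with $\lambda=AB$.

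For the second assertion, let $\Lambda=\max_j\|\ell^j\|$ and $\nu=\frac12+\Lambda\lambda$. On the closed unit ball around $\mathbf W^k$, the function $\phi^j$ and its derivatives of order at most two are bounded by

$$C(1+\|a\|)e^{\Lambda\|u\|}\le C(1+t)^\nu .$$

Here we used (1), (4), (A.3) and (B2). By (B1), $|g_j'(\tau)|+|g_j''(\tau)|\le C(1+|\tau|)$. Put $\kappa=3\nu$. Then $\|\nabla E\|$ and $\|\nabla^2E\|$ are at most $H=C'(1+t)^\kappa$ on this ball, for some $C'\ge1$.

If $\eta_k\le(1-\beta)/H$, the next step stays in the ball. Taylor's formula then gives

$$E(\mathbf W^{k+1})\le E(\mathbf W^k)-\eta_k\big(1-\tfrac12\eta_kH\big)\gamma_k^2,$$

which implies (3). So we may take $c=(1-\beta)/C'$. □

**Proof of Theorem 1.** Set $p_0=\kappa/(1+\kappa)$.

(i) Under (R1), inequality (3) holds by construction. Under (R2), use Theorem 2 with $\bar\eta=1$, and put $\eta_*=\min\{1-p,\,2^{-\kappa}c\}$. Then $t_k\le\eta k^{1-p}/(1-p)\le k^{1-p}$. Since $\kappa(1-p)\le p$,

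$$c(1+t_k)^{-\kappa}\ge2^{-\kappa}c\,(k+1)^{-\kappa(1-p)}\ge\eta_k .$$

Induction on $k$ gives (3) at every step.

(ii) By (A.3), it suffices to show that $t_K\ge c_1K^{1-p}$ for some $c_1>0$. Under (R2), $t_K\ge\eta K^{1-p}$. Under (R1), Theorem 2 with $\bar\eta=\eta$ gives

$$\eta_k\ge c_2(1+t_k)^{-\kappa},\qquad c_2=\min\{\eta,c/2\}.$$

Therefore $(1+t_{k+1})^{1+\kappa}\ge(1+t_k)^{1+\kappa}+c_2$, and so $1+t_K\ge(c_2K)^{1-p_0}$. As $t_K\ge\eta_0\ge c_2$, the required bound follows.

(iii) Use $t_k\le\eta k$ in (4) and (A.3).

(iv) The gradient is Lipschitz on a ball containing the sequence. Hence $|\gamma_{k+1}-\gamma_k|\le C\eta_k\gamma_k$, and so $|\gamma_{k+1}^2-\gamma_k^2|\le C\eta_k\gamma_k^2$. The right side is summable by (A.3), so $\gamma_k$ converges. Its limit is zero because $\sum_k\eta_k=\infty$. Thus all limit points are stationary. They form a connected set, since the sequence is bounded and its steps tend to zero.

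(v) Theorem 3.2 of [1] states the following for an analytic function $E$. Suppose that

$$E(\mathbf W^k)-E(\mathbf W^{k+1})\ge\beta\,\|\nabla E(\mathbf W^k)\|\,\|\mathbf W^{k+1}-\mathbf W^k\|,$$

and that $E(\mathbf W^{k+1})=E(\mathbf W^k)$ implies $\mathbf W^{k+1}=\mathbf W^k$. Then either $\|\mathbf W^k\|\to\infty$ or the sequence converges. Both hypotheses follow from (2) and (3). In the convergent case, the limit is stationary by (iv). □

**Proof of Corollary 3.** Use Theorem 2 with $\bar\eta=1$, and let $t_*=(1+E_0)/(\beta\epsilon^2)$. Choose $c'>0$, independent of $\epsilon$, such that $\eta:=c'\epsilon^{2\kappa}\le c(1+t_*)^{-\kappa}$. Let $K=\lceil t_*/\eta\rceil$, which is $O(\epsilon^{-2(1+\kappa)})$.

For $k<K$ we have $t_k<t_*$, so (3) holds at these steps by induction. Since $t_K\ge t_*$, (A.3) gives $\min_{k<K}\gamma_k^2\le\epsilon^2$. □

**Proof of Proposition 4.** Put $q=ae^{Lw}$ and $\zeta=e^{-w}$. Then $E=\frac12\|r\|^2$, where now

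$$r_1=q-b-1,\qquad r_2=q\zeta-b,\qquad r_3=q\zeta^2-b .$$

The map $(a,w,b)\mapsto r$ takes $\Omega$ onto $\{\|r\|<1/10,\ r_2>r_3\}$, with inverse determined by

$$\zeta=\frac{r_2-r_3}{1+r_1-r_2},\qquad q=\frac{1+r_1-r_2}{1-\zeta},\qquad b=q-1-r_1 .$$

On $\Omega$ we therefore have $0<\zeta\le\frac52\|r\|<\frac14$. In particular $E>0$ and $w>0$, and $q$, $b$ and $a=q\zeta^L$ are bounded.

Consider the curve in $\Omega$ whose residual is $\tau r$, for $\tau$ near 1. At $\tau=1$ we have $dw/d\tau=-1/(1+r_1-r_2)$, which is bounded. The derivatives of $\zeta,q,b,a$ are then bounded as well, while $dE/d\tau=2E$. Hence, on $\Omega$,

$$e^{-2w}\le CE,\qquad E\le C\|\nabla E\|. \tag{A.4}$$

(i) By (3) and (A.4), $1/E(\mathbf W^{k+1})\ge1/E(\mathbf W^k)+c\eta_k$. Thus $E(\mathbf W^k)\le C/t_k$, and $e^{2w^k}\ge ct_k$ by (A.4).

(ii) and (iii). The argument exploits the instability of steps that are too large for the curvature (cf. [2]). Let $\mu=e^{Lw}$. Direct differentiation shows that, on $\Omega$,

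$$E_{aa}\ge\mu^2,\qquad E_{aw},E_{ab}=O(\mu),\qquad E_w,E_{ww},E_{wb},E_{bb}=O(1).$$

Let $\Psi_k=\mathrm{id}-\eta_k\nabla E$. If $\eta^\circ$ is small and $\eta_k\le\eta^\circ$, the $(w,b)$-block of $D\Psi_k$ has determinant in $[\frac12,2]$. Expanding along the first row gives, after decreasing $\eta^\circ$ if necessary,

$$|\det D\Psi_k|\ge\tfrac12\eta_k\mu^2-2-C\eta_k^2\mu^2\ge\tfrac14\eta_k\mu^2-2\qquad\text{on }\Omega. \tag{A.5}$$

Suppose that a run as in (ii) satisfies (3) at every step. By (i), $\eta_k\mu_k^2\ge ck^{L(1-p)-p}\to\infty$. Suppose that a run as in (iii) has monotone error and gradient tending to zero. Then $\mu_k\to\infty$ by (A.4). In both cases the run stays in $\Omega$ and $|\det D\Psi_k(\mathbf W^k)|\to\infty$. It remains to show that the initial points with these two properties form a null set.

Each system $\Psi_k(\mathbf W)=\text{const}$ consists of three polynomial equations in $a,w,b,e^w$, with degrees bounded in terms of $L$. By Khovanskii's theorem [13], its number of nondegenerate solutions is at most some $m_0\ge1$ depending only on $L$.

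Let $X_k$ be the Borel set of points such that the run started there at time $k$ stays in $\Omega$ and has $|\det D\Psi_i|\ge2m_0$ at all times $i\ge k$. Then $\Psi_k(X_k)\subset X_{k+1}$. Put $v_k(R)=\operatorname{vol}(X_k\cap\{w\le R\})$ for $R>0$. The bounds on $\Omega$ give $v_k(R)\le CR$. One step from $\Omega$ increases $w$ by at most a constant $C'$, so the area formula yields

$$2m_0\,v_k(R)\le m_0\,v_{k+1}(R+C').$$

Iterating, $v_k(R)\le2^{-i}C(R+iC')$ for every $i$. Hence each $X_k$ is null.

Each $\Psi_i$ is analytic, and by (A.5) its Jacobian determinant is not identically zero. Preimages of null sets under $\Psi_i$ are therefore null. The initial points in question lie in $\bigcup_{k\ge1}(\Psi_{k-1}\circ\dots\circ\Psi_0)^{-1}(X_k)$, which is a null set. □
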